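# LOWER TAIL BOUNDS OF MAURER–JANSON TYPE FOR DEPENDENCY GRAPHS, PERMUTATIONS AND REGULAR GRAPHS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A sub-Gaussian and a Poisson-type bound are proved for the lower tail of a sum of non-negative random variables, under a local condition which requires neither independence nor monotonicity. For variables with a dependency graph and non-negative pairwise correlations, the first bound is the inequality of Maurer and Janson with its optimal constant unchanged. Negative correlations cost at most a factor 2 in the exponent. Both bounds apply to weighted counts of submatchings, of any size, in a uniform permutation or perfect matching. For copies of a fixed graph in a random $d$-regular graph on $n$ vertices, with $d\to\infty$ and $d=o(n)$, Janson's exponent for fixed relative deviations is obtained up to a constant factor. It is obtained asymptotically exactly whenever it is $o(nd)$.

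*Key words and phrases:* Deviation bounds, Janson's inequality, Suen's inequality, random permutations, random regular graphs.

2020 *Mathematics Subject Classification.* 60E15, 60C05, 05C80.

## 1. INTRODUCTION

Let $X_1,\dots,X_m$ be non-negative random variables with finite second moments. Their sum $S$ has mean $\mu>0$ and variance $\sigma^2$. Given a reflexive, symmetric relation $\sim$ on the indices, put

$$B=\sum_{i\sim j}E[X_i]E[X_j],\qquad \sigma_+^2=\sum_{i,j}\max\{\operatorname{Cov}(X_i,X_j),0\}.$$

Our subject is the pair of inequalities

$$\Pr\{\mu-S\ge t\}\le\exp\left(\frac{-t^2}{2(\sigma_+^2+B)}\right),\tag{1.1}$$

$$\Pr\{\mu-S\ge t\}\le\exp\left(\frac{-\varphi(t/\mu)\,\mu^2}{\sigma^2+3B}\right),\tag{1.2}$$

where $0<t\le\mu$, $\varphi(x)=x+(1-x)\ln(1-x)$ and $\varphi(1)=1$. We prove them in two situations.

* The relation is a *dependency graph*: two subfamilies of the $X_i$ are independent whenever no index of one is related to an index of the other.
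* Each $X_i$ is a positive multiple of the indicator that a uniform permutation or perfect matching contains a given partial matching, and $i\sim j$ means that the two partial matchings share a point.

Both are instances of one theorem, which also applies to uniform simple graphs with given degrees.

For independent variables we can take $\sim$ to be equality. Then $\sigma_+^2+B=\sum_iE[X_i^2]$, and (1.1) is the inequality of Maurer [11]; see Pinelis [13] for its history and refinements. For increasing events in a product space, the sub-Gaussian and Poisson bounds are due to Janson [5], following Janson, Łuczak and Ruciński [7], and in full generality to Riordan and Warnke [14]. Their proofs depend on Harris's correlation inequality. For general dependency graphs, the bounds of Suen [15] and Janson [6] have worse constants and contain an additional parameter.

Permutations and regular graphs have no useful dependency graph. For random matchings, Lu and Székely [10] estimate $\Pr\{S=0\}$ under sparseness conditions. Concentration follows from Talagrand's inequality [16] under Lipschitz and certificate conditions, and from size biased couplings [3] under boundedness conditions. Thresholds and Poisson limits for subgraphs of regular graphs are given in [9]. We know of no earlier bound in these models which, like Janson's, needs only a second moment calculation.

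Our proof replaces the correlation inequality by a maximum principle. Each summand receives its own exponential weight, and we examine the weights at which the desired bound fails most badly. Maximality controls the effect of removing any group of summands, and this leads to a contradiction.

The general theorem and its first consequences occupy Section 2. Section 3 relates them to the bounds of Janson and Suen, and Section 4 treats permutations and regular graphs. Double sums always run over ordered pairs and include the diagonal.

## 2. STATEMENT AND PROOF OF THE MAIN RESULT

Write $N_i=\{j:j\sim i\}$. For $\lambda\in[0,\infty)^m$ and a set $U$ of indices let

$$F_U=\exp\Big(-\sum_{k\notin U}\lambda_kX_k\Big),\qquad Z_U=E[F_U].$$

We abbreviate $F=F_\emptyset$, $F_i=F_{N_i}$ and $F_{ij}=F_{N_i\cup N_j}$, and similarly for $Z$. Call $\lambda$ *tame* if, for every $q$, we have $Z_U\le e^qZ$ whenever $U$ is a union of $q$ sets $N_i$ with $\lambda_i>0$. The restriction to tame weights in the theorem will be needed only for graphs with given degrees.

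**Theorem 2.1.** *Let $p_i>0$ and $D_{ij}=D_{ji}\ge0$ be numbers such that*

$$E[X_iF]\ge p_iZ_i\exp\left(-\frac{\sum_jD_{ij}\lambda_jZ_{ij}}{p_iZ_i}\right)\tag{2.1}$$

*for every tame $\lambda$ and every $i$ with $\lambda_i>0$. Put $A_{ij}=p_ip_j$ if $i\sim j$ and $A_{ij}=0$ otherwise, and set*

$$\mu_0=\sum_ip_i,\qquad V=\sum_{i,j}\max\{D_{ij},A_{ij}\},\qquad W=\sum_{i,j}(D_{ij}+2A_{ij}).$$

*Then for $0<t\le\mu_0$*

$$\Pr\{\mu_0-S\ge t\}\le\exp\left(\frac{-t^2}{2V}\right)\tag{2.2}$$

*and*

$$\Pr\{\mu_0-S\ge t\}\le\exp\left(\frac{-\varphi(t/\mu_0)\,\mu_0^2}{W}\right).\tag{2.3}$$

We begin with an elementary inequality.

**Lemma 2.2.** *If $0<u<1$ and $0\le\delta\le u$, then*

$$ue^\delta+\ln(1-u)<\delta(3-2u)/5.$$

*Proof.* By convexity in $\delta$ it suffices to check the endpoints. The case $\delta=0$ is clear. The case $\delta=u$ asks for the positivity of

$$h(u)=-\frac{\ln(1-u)}u-e^u+\frac{3-2u}5=\frac35-\frac{9u}{10}-\frac{u^2}6+\sum_{k\ge3}\left(\frac1{k+1}-\frac1{k!}\right)u^k.$$

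The last series has positive coefficients. Hence $h>0$ on $(0,1/2]$, and $h''\ge-1/3$ on $(0,1)$. Direct evaluation gives $h(5/7)=0.0254\ldots$ and $h'(5/7)=0.0018\ldots$. For $1/2\le u<1$, Taylor's formula therefore yields

$$h(u)\ge0.025-0.002\cdot\tfrac27-\tfrac16\left(\tfrac27\right)^2>0.\qquad\square$$

Next comes the maximum principle. Let $a,b>0$ and let $K$ be a symmetric matrix with

$$2bK_{ij}\ge a^2A_{ij}\quad\text{for all }i,j.\tag{2.4}$$

On $[0,\infty)^m$ consider

$$G(\lambda)=\ln Z+a\sum_i\lambda_ip_i-b\sum_{i,j}\lambda_i\lambda_jK_{ij}.$$

If $G$ attains its maximum at some $\lambda\ne0$, we may assume that $\lambda=\mathbf 1=(1,\dots,1)$. Indeed, delete the indices with $\lambda_i=0$, multiply $X_i$ and $p_i$ by $\lambda_i$, and multiply $D_{ij}$ and $K_{ij}$ by $\lambda_i\lambda_j$. This preserves (2.4) and the hypothesis of the theorem.

After this normalization write $K(U)=\sum_{k,l\in U}K_{kl}$ and define

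$$u_i=\frac1{p_i}\sum_jK_{ij},\qquad\theta_i=a-2bu_i,\qquad g(U)=\sum_{k\in U}p_k\theta_k+bK(U),$$

$$\delta_i=\sum_{k\in N_i}p_k,\qquad\nu_i=\sum_{k\in N_i}p_k\theta_k,\qquad\rho_i=\frac{a\delta_i+\nu_i}2,\qquad g_{ij}=g(N_i\cup N_j).$$

**Lemma 2.3.** *Assume the hypothesis of Theorem 2.1 and (2.4), and let $G$ attain its maximum at $\mathbf 1$. Then $K$ is positive semidefinite, every $\theta_i$ is positive,*

$$0\le g_{ij}\le\rho_i+\rho_j-\frac a2\sum_{k\in N_i\cap N_j}p_k,\tag{2.5}$$

*and*

$$\sum_ip_ie^{\nu_i}(\nu_i-\ln\theta_i)\le\sum_{i,j}D_{ij}e^{g_{ij}}.\tag{2.6}$$

*Proof.* Everything is evaluated at $\lambda=\mathbf 1$. Let $E^*$ be expectation under the probability measure with density $F/Z$. The gradient of $G$ vanishes, so $E^*[X_i]=p_i\theta_i$, and in particular $\theta_i\ge0$. The Hessian of $G$ is negative semidefinite and equals the covariance matrix under $E^*$ minus $2bK$. Hence $K$ is positive semidefinite. By Jensen's inequality

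$$Z_i/Z=E^*\Big[\exp\sum_{k\in N_i}X_k\Big]\ge e^{\nu_i}.\tag{2.7}$$

Setting the coordinates in $U$ to zero cannot increase $G$. Written out, this says

$$\ln(Z_U/Z)\le g(U).\tag{2.8}$$

The entries of $K$ are non-negative, so $K(U)\le\sum_{k\in U}p_ku_k$. Therefore

$$0\le g(U)\le\sum_{k\in U}p_k\frac{a+\theta_k}2\le a\sum_{k\in U}p_k,\tag{2.9}$$

which implies (2.5).

By (2.4) we have $a^2\delta_i\le2bu_i\le a$, so $a\delta_i\le1$. Together with (2.8) and (2.9), this shows that $\mathbf 1$ is tame. We may thus apply (2.1). Since $z\mapsto ze^{-c/z}$ is increasing for $c\ge0$, (2.7) and (2.8) give

$$\theta_i\ge e^{\nu_i}\exp\Big(-\frac{e^{-\nu_i}}{p_i}\sum_jD_{ij}e^{g_{ij}}\Big)>0.$$

Take logarithms, multiply by $p_ie^{\nu_i}$ and sum over $i$ to obtain (2.6). □

*Proof of (2.2).* Take $K_{ij}=\max\{D_{ij},A_{ij}\}$, $a=1$ and $b=1/2$. We claim that $G\le0$.

Since $\ln Z\le0$ and $K_{ii}>0$, the function $G$ tends to $-\infty$ at infinity. If the claim fails, it has a non-zero maximizer, which we normalize to $\mathbf 1$. Then $\theta_i=1-u_i$ and $0<\delta_i\le u_i<1$. Put

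$$\Gamma_{ij}=\rho_i+\rho_j-g_{ij},\qquad\Gamma=\sum_{i,j}K_{ij}\Gamma_{ij},\qquad R=\sum_kp_kK(N_k).$$

We bound $\Gamma$ from below in two ways. By (2.5) and the symmetry of $\sim$,

$$\Gamma\ge\frac12\sum_{i,j}K_{ij}\sum_{k\in N_i\cap N_j}p_k=\frac R2.$$

Also, $K$ has non-negative entries and is positive semidefinite, so $K(N_i\cup N_j)\le2K(N_i)+2K(N_j)$. Thus $g_{ij}\le\nu_i+\nu_j+K(N_i)+K(N_j)$, and because $u_i<1$,

$$\Gamma\ge\sum_ip_iu_i(\delta_i-\nu_i)-2R.$$

The two bounds together give $5\Gamma\ge\sum_ip_iu_i(\delta_i-\nu_i)$.

As $g_{ij}$ and $\Gamma_{ij}$ are non-negative,

$$e^{g_{ij}}\le e^{\rho_i+\rho_j}-\Gamma_{ij}\le\tfrac12\left(e^{2\rho_i}+e^{2\rho_j}\right)-\Gamma_{ij}.$$

Replace $D_{ij}$ by $K_{ij}$ in (2.6) and insert this estimate. With $y_i=u_ie^{\delta_i}+\ln(1-u_i)$ we get

$$\sum_ip_i\left[e^{\nu_i}(\nu_i-y_i)+\tfrac15u_i(\delta_i-\nu_i)\right]\le0.\tag{2.10}$$

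Lemma 2.2 gives $y_i<\delta_i(3-2u_i)/5$, and hence

$$y_i+u_i/5\le(4u_i-2u_i^2)/5\le2/5.$$

In particular $\nu\mapsto e^\nu(\nu-y_i)$ is convex on $[0,\infty)$, so it lies above its tangent at $0$. The bracket in (2.10) is therefore at least

$$-y_i+\frac{u_i\delta_i}5+\left(1-y_i-\frac{u_i}5\right)\nu_i>\frac35\big(\nu_i-(1-u_i)\delta_i\big).$$

But

$$\sum_ip_i\nu_i=\sum_{i\sim k}p_ip_k(1-u_k)=\sum_kp_k(1-u_k)\delta_k.$$

So the left side of (2.10) is positive, a contradiction.

The claim is proved. For the original variables and $\beta\ge0$ it gives

$$\ln E\left[e^{-\beta S}\right]\le-\beta\mu_0+\beta^2V/2.$$

Markov's inequality with $\beta=t/V$ yields (2.2). □

*Proof of (2.3).* Take $K=D+2A$. Define

$$\psi(s)=\frac{1-e^{-s}}s=\int_0^1e^{-sr}\,dr,\qquad\tau(\lambda)=\frac{\sum_{i,j}\lambda_i\lambda_jK_{ij}}{\sum_i\lambda_ip_i}.$$

Fix $\epsilon>0$ and set

$$G_\epsilon(\lambda)=\ln Z+\big(\psi(\tau(\lambda))-\epsilon\big)\sum_i\lambda_ip_i,\qquad G_\epsilon(0)=0.$$

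This function is continuous. It tends to $-\infty$ at infinity, because $\tau(\lambda)\to\infty$ there. We claim that $G_\epsilon\le0$.

Otherwise its maximum is positive and is attained at a non-zero point. Let $\tau$ be the value of $\tau(\lambda)$ at that point, so that $\psi(\tau)>\epsilon$. Let $s\mapsto a-bs$ be the tangent to $\psi-\epsilon$ at $\tau$. Then $a,b>0$.

By convexity $a-bs\le\psi(s)-\epsilon\le1/s$ for all $s>0$. It follows that $a^2\le4b$, so (2.4) holds. It also follows that $G\le G_\epsilon$, with equality at the maximizer. That point therefore maximizes $G$ as well. Normalize it to $\mathbf 1$, so that

$$\sum_ip_i(\tau-u_i)=0.\tag{2.11}$$

Since $\theta_i>0$, we have $au_i\le a^2/(2b)\le2$. Using $(1-x)e^x\le1$ with $x=2\delta_i/u_i$, we find

$$e^{a\delta_i}\sum_jD_{ij}=p_i(u_i-2\delta_i)e^{a\delta_i}\le p_iu_i.$$

By (2.5), $e^{g_{ij}}\le(e^{2\rho_i}+e^{2\rho_j})/2$. Hence (2.6) implies

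$$\sum_ip_ie^{\nu_i}(\nu_i-\ln\theta_i-u_i)\le0.$$

Now $e^\nu(\nu-y)\ge e^\nu-e^y$ for all real $\nu,y$, and $\nu_i>0$. Consequently

$$\sum_ip_i\left(1-\theta_ie^{u_i}\right)<0.\tag{2.12}$$

Put $x_i=\tau-u_i$ and $c=2be^\tau$. From $b=\int_0^1re^{-\tau r}dr$ we see that $c\ge1$. From $\psi(\tau)+\tau\psi'(\tau)=e^{-\tau}$ we get

$$0<\theta_i=e^{-\tau}(1+cx_i)-\epsilon.$$

Thus $1+cx_i>0$, and so $1+(c-1)x_i>0$. It follows that

$$1+cx_i\le(1+(c-1)x_i)(1+x_i)\le(1+(c-1)x_i)e^{x_i}.$$

Hence $\theta_ie^{u_i}\le1+(c-1)x_i$, which by (2.11) contradicts (2.12).

Letting $\epsilon\to0$, we obtain for the original variables

$$\ln E\left[e^{-\beta S}\right]\le-\frac{\mu_0^2}W\left(1-e^{-\beta W/\mu_0}\right).$$

Apply Markov's inequality with $\beta=-(\mu_0/W)\ln(1-t/\mu_0)$, or let $\beta\to\infty$ if $t=\mu_0$. □

The simplest way to verify (2.1) is through conditional moments.

**Corollary 2.4.**

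(1) *Suppose that, almost surely, for all $i$ and all $j\sim i$,*

$$E[X_i\mid X_k,\ k\notin N_i]\ge p_i>0,\qquad E[X_iX_j\mid X_k,\ k\notin N_i\cup N_j]\le D_{ij}=D_{ji}.$$

*Then (2.2) and (2.3) hold, with $D_{ij}=0$ for $i\not\sim j$.*

(2) *If $\sim$ is a dependency graph, then (1.1) and (1.2) hold.*

(3) *If $\sim$ is a dependency graph and all covariances are non-negative, then for $t>0$*

$$\Pr\{\mu-S\ge t\}\le\exp\left(\frac{-t^2}{2\sum_{i\sim j}E[X_iX_j]}\right).\tag{2.13}$$

*Without the assumption on the covariances, this holds with $4$ in place of $2$.*

*Proof.* For (1), let $z=E[X_iF_i]\ge p_iZ_i$. Jensen's inequality for the probability density $X_iF_i/z$ gives

$$E[X_iF]\ge z\exp\Big(-\frac1z\sum_{j\in N_i}\lambda_jE[X_iX_jF_i]\Big).$$

Moreover $E[X_iX_jF_i]\le E[X_iX_jF_{ij}]\le D_{ij}Z_{ij}$. This proves (2.1).

For (2), discard variables of mean zero and take

$$p_i=E[X_i],\qquad D_{ij}=\operatorname{Cov}(X_i,X_j)+A_{ij}.\tag{2.14}$$

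Then (1) applies, with $V=\sigma_+^2+B$ and $W=\sigma^2+3B$.

For (3), note that $\sum_{i\sim j}E[X_iX_j]=\sigma^2+B$. This equals $V$ if the covariances are non-negative, and in general $V\le\sigma^2+2B\le2(\sigma^2+B)$. The case $t>\mu$ is trivial. □

The use of Jensen's inequality in part (1) is taken from [5, 7], and the removal of the second neighbourhood goes back to [15, 6].

## 3. COMPARISON TO OTHER BOUNDS

With $\sim$ equal to the identity relation, (2.13) is Theorem 2.1 of [11]. For increasing events in a product space it is the sub-Gaussian form of Janson's inequality [5, 14]. Thus pairwise non-negative correlation is all that this bound needs from Harris's inequality. The constant 2 cannot be lowered, by the central limit theorem for independent indicators with small success probability.

For the rest of this section, except its last paragraph, let the $X_i$ be indicators with a dependency graph. Put

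$$\Lambda=\sum_{i\sim j}E[X_iX_j]=\mu+2\Delta,\qquad\delta=\max_i\sum_{j\sim i,\ j\ne i}E[X_j].$$

The closest earlier result is the following version of Suen's inequality.

**Theorem 3.1** (Janson [6]). *For $0<t\le\mu$,*

$$\Pr\{\mu-S\ge t\}\le\exp\left(-\min\left\{\frac{t^2}{2\mu+8\Delta},\frac t{6\delta}\right\}\right).$$

If constants do not matter, $\delta$ is easily removed. Since $B\le\Lambda$, discarding the indices with $\sum_{j\sim i}E[X_j]>2\Lambda/t$ lowers the mean by at most $t/2$. Theorem 3.1 then gives the exponent $t^2/(24\Lambda)$.

Corollary 2.4 instead gives Janson's own exponent $t^2/(2\Lambda)$ when the correlations are non-negative. Whatever their signs, it also gives

$$\frac{\varphi(t/\mu)\,\mu^2}{\Lambda+2B}.$$

For increasing events, Janson's Poisson exponent is $\varphi(t/\mu)\mu^2/\Lambda$, so the two agree asymptotically whenever $B=o(\Lambda)$. The sharpness of that exponent is studied in [8]. Part (1) of the corollary and the results of Section 4 need no exact independence, and so lie outside the scope of Theorem 3.1.

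Not every bound for increasing events extends unchanged. The inequality $\Pr\{S=0\}\le e^{-\mu+\Delta}$ of [7] is false for general dependency graphs. Let $(\xi,\eta)$ take the values

* $(0,0)$ with probability $1/2$,
* $(i,i)$ with probability $0.06$ for each $1\le i\le5$,
* $(i,j)$ with probability $0.01$ for each pair of distinct $i,j\in\{1,\dots,5\}$.

Consider the ten events $\{\xi=i\}$ and $\{\eta=i\}$, $1\le i\le5$, each of probability $0.1$. Make each group of five a clique, and join $\{\xi=i\}$ to $\{\eta=i\}$. Two non-empty families with no edge between them lie in different cliques and use disjoint values of $i$, so they are independent. Here $\mu=1$ and $\Delta=0.3$, but $\Pr\{S=0\}=1/2>e^{-0.7}$.

Finally, the second moments in part (1) of the corollary cannot be made unconditional. With probability $1-1/m$ let all $X_i$ equal 1. Otherwise let them be independent, with mean 1 and values in $\{0,m\}$. Each $X_i$ has conditional mean 1 given the others, and $\sum_iE[X_i^2]\le2m$. Yet $\Pr\{S=0\}\ge1/(4m)$ for $m\ge2$.

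## 4. PERMUTATIONS AND REGULAR GRAPHS

Condition (2.1) can also be verified by a coupling which forces one summand to be present. Couplings of this kind are familiar from Poisson approximation [1].

Let $\pi$ be a uniform perfect matching of $K_{n,n}$, that is, a random permutation, or of a complete graph of even order. We call the vertices *points* and write $v(M)$ for the set of points covered by a matching $M$. Given non-empty matchings $M_i$ and weights $c_i>0$, set

$$X_i=c_i\mathbf 1\{M_i\subseteq\pi\},\qquad i\sim j\iff v(M_i)\cap v(M_j)\ne\emptyset.\tag{4.1}$$

For a matching $M$, the union $\pi\cup M$ consists of common edges, alternating cycles, and alternating paths whose ends lie outside $v(M)$. Let $\pi^M$ consist of $M$ together with the edge joining the ends of each such path. Every edge of $\pi$ avoiding $v(M)$ remains in $\pi^M$.

This construction commutes with relabellings of the points outside $v(M)$, taken to preserve the sides in the bipartite case. Hence $\pi^M$ is uniform among the perfect matchings containing $M$. For another matching $J$ put

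$$Y^M_J=\begin{cases}\mathbf 1\{J\subseteq\pi^M\}&\text{if }v(J)\cap v(M)\ne\emptyset,\\ \mathbf 1\{J\subseteq\pi^M\}-\mathbf 1\{J\subseteq\pi\}&\text{otherwise.}\end{cases}$$

**Lemma 4.1.**

(1) *$Y_J^M$ is a sum of indicators $\mathbf 1\{L\subseteq\pi\}$, where each $L$ is a matching with $v(L)\subseteq v(M)\cup v(J)$.*

(2) *If $U$ contains every $j$ for which $v(M_j)$ meets $v(L)$, then*

$$E[\mathbf 1\{L\subseteq\pi\}F_U]\le\Pr\{L\subseteq\pi\}\,Z_U.$$

*Proof.* If $J\cup M$ is not a matching, then $Y_J^M=0$. Otherwise, for $xy\in J\setminus M$, the event $\{xy\in\pi^M\}$ is a disjoint union over the possible alternating paths from $x$ to $y$. Each path prescribes edges of $\pi$ inside $v(M)\cup\{x,y\}$. Multiply these expansions over the edges of $J\setminus M$. If $v(J)$ avoids $v(M)$, the term in which all paths have length one is $\mathbf 1\{J\subseteq\pi\}$. This proves (1).

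The left side of (2) equals $\Pr\{L\subseteq\pi\}E[F_U(\pi^L)]$, and $F_U(\pi^L)\le F_U(\pi)$. □

Part (2) is the property used in the lopsided local lemma [4, 10].

**Theorem 4.2.** *Inequalities (1.1) and (1.2) hold for the variables (4.1), with no restriction on the weights or on the sizes of the $M_i$.*

*Proof.* Define $p_i$ and $D_{ij}$ by (2.14). Fix $i$, and write $M=M_i$ and $Y_j=c_jY^M_{M_j}$. Then $D_{ij}=p_iE[Y_j]\ge0$, and

$$F(\pi^M)=F_i(\pi)\exp\Big(-\sum_j\lambda_jY_j\Big).\tag{4.2}$$

By Jensen's inequality

$$E[X_iF]=p_iE[F(\pi^M)]\ge p_iZ_i\exp\Big(-\frac1{Z_i}\sum_j\lambda_jE[Y_jF_i]\Big).$$

Lemma 4.1 gives $E[Y_jF_i]\le E[Y_jF_{ij}]\le E[Y_j]Z_{ij}$. So (2.1) holds, and Theorem 2.1 applies. □

Now let $\pi$ be a uniform perfect matching of the complete graph on $T$ points, which are divided into cells of size at most $d$. Contracting the cells gives a multigraph. Call a matching *simple* if it produces no loop and no parallel edges. Let $\mathcal S$ be the event that $\pi$ is simple, and assume that it has positive probability. Conditionally on $\mathcal S$, the contracted graph is uniform among simple graphs whose degrees are the cell sizes [2].

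**Theorem 4.3.** *For each $k$ there is a constant $C_k$ with the following property. Let the $M_i$ in (4.1) be simple, with at most $k$ edges each, and suppose that $\epsilon=C_kd^2/T<1$. Then for $0<x\le1$*

$$\Pr\{S\le(1-x)(1-\epsilon)\mu\mid\mathcal S\}\le\exp\left(-\frac{(1-\epsilon)^2}{1+\epsilon}\cdot\frac{\varphi(x)\,\mu^2}{\sigma^2+3B}\right),$$

*where $\mu$, $\sigma^2$ and $B$ refer to the unconditioned matching.*

*Proof.* Write $\tilde E$ for expectation given $\mathcal S$, and $\tilde Z_U=\tilde E[F_U]$. Keep the notation of the previous proof. It suffices to verify the hypothesis of Theorem 2.1 under $\tilde E$, with the numbers $(1-\epsilon)p_i$ and $(1+\epsilon)D_{ij}$. Taking $C_k$ large ensures that $d^2/T$ is small in terms of $k$.

We first show that, for $L$ and $U$ as in Lemma 4.1(2) and $|L|\le2k+2$,

$$\tilde E[\mathbf 1\{L\subseteq\pi\}F_U]\le(1+\epsilon)\Pr\{L\subseteq\pi\}\,\tilde Z_U.\tag{4.3}$$

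This is a switching argument in the manner of [12]. Fix an edge $ww'\in L$ and a simple $\pi\supseteq L$. Choose an oriented edge $yy'\in\pi\setminus L$ such that the cell of $y$ is neither equal nor adjacent to that of $w$, and likewise for $y'$ and $w'$. There are at least $T-2d(d+1)-2|L|$ choices.

Replacing $ww',yy'$ by $wy,w'y'$ gives a simple matching containing $L\setminus\{ww'\}$. The result determines $\pi$, $y$ and $y'$. Its value of $F_U$ is at least $F_U(\pi)$, since both new edges meet $v(L)$. Induction on $|L|$ therefore bounds the left side of (4.3) by

$$\big(T-2d(d+1)-2|L|\big)^{-|L|}\tilde Z_U.$$

As $\Pr\{L\subseteq\pi\}\ge T^{-|L|}$, this proves (4.3) for large $C_k$.

Next let $\lambda$ be tame under $\tilde E$, let $\lambda_i>0$, and put $M=M_i$. Call a matching $J$ *bad* if it is a single edge producing a loop, or two edges producing a parallel pair. If $\pi$ is simple and $\pi^M$ is not, then $Y_J^M=1$ for some bad $J$. There are two kinds of such $J$.

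* If $v(J)$ meets $v(M)$, then $J$ consists of an edge of $M$ and a parallel edge outside $M$. There are at most $kd^2$ of these, each with $E[Y_J^M]=O_k(1/T)$.
* If $v(J)$ avoids $v(M)$, then $E[Y_J^M]=O_k(T^{-|J|-1})$. There are at most $Td$ of size one and $T^2d^2$ of size two.

Thus $\sum_{J\text{ bad}}E[Y_J^M]=O_k(d^2/T)$.

Let $U_J$ consist of $N_i$ and all $j$ for which $v(M_j)$ meets $v(J)$. A bad matching covers at most four points, and the $M_j$ through any one point are pairwise related. Hence, on the support of $\lambda$, the set $U_J$ is covered by at most five sets $N_j$ with $\lambda_j>0$. Tameness gives $\tilde Z_{U_J}\le e^5\tilde Z\le e^5\tilde Z_i$. By Lemma 4.1(1) and (4.3),

$$z:=\tilde E\left[F_i\,\mathbf 1\{\pi^M\text{ simple}\}\right]\ge\tilde Z_i-2e^5\tilde Z_i\sum_{J\text{ bad}}E[Y_J^M]\ge(1-\epsilon)\tilde Z_i,$$

if $C_k$ is large enough.

The same two facts give $p_i\tilde E[Y_jF_i]\le(1+\epsilon)D_{ij}\tilde Z_{ij}$. Using (4.2) and Jensen's inequality, we conclude that

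$$\begin{aligned}\tilde E[X_iF]&=\frac{p_i\,E[F(\pi^M)\mathbf 1\{\pi^M\text{ simple}\}]}{\Pr(\mathcal S)}\\&\ge p_i\,\tilde E[F(\pi^M)\mathbf 1\{\pi^M\text{ simple}\}]\\&\ge p_iz\exp\left(-\frac{(1+\epsilon)\sum_jD_{ij}\lambda_j\tilde Z_{ij}}{p_iz}\right).\end{aligned}$$

The last expression increases with $z$, so we may replace $z$ by $(1-\epsilon)\tilde Z_i$. This is the required form of (2.1). □

To apply this, fix a graph $H$ with $k\ge1$ edges and no isolated vertices, and put $q=d/n$. Let $\mu_H$ be the expected number of copies of $H$ in the binomial random graph $G(n,q)$. Let $\Lambda_H$ be the expected number of ordered pairs of copies which share an edge, equal copies included. Janson's exponent for $G(n,q)$ is then $\varphi(x)\mu_H^2/\Lambda_H$.

**Corollary 4.4.** *Let $S_H$ count the copies of $H$ in a uniform $d$-regular graph on $n$ vertices, where $nd$ is even, $d\to\infty$ and $d=o(n)$. There is a constant $C_H$ such that, for each fixed $0<x\le1$,*

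$$\ln\Pr\{S_H\le(1-x)\mu_H\}\le-\big(\varphi(x)-o(1)\big)\frac{\mu_H^2}{\Lambda_H+C_H\,\mu_H^2/(nd)}.$$

*Proof.* Take $n$ cells of size $d$, so that $T=nd$ and $\epsilon\to0$. Let the $M_i$ be all $k$-edge matchings which contract to a copy of $H$, with $c_i=1$. Each copy arises from $(1+o(1))d^{2k}$ matchings, each of probability $(1+o(1))T^{-k}$. Thus $\mu=(1+o(1))\mu_H$.

By symmetry, the $M_i$ through a given point have total expectation $2k\mu/T$, so $B\le4k^2\mu^2/T$. For $i\not\sim j$ we have $\operatorname{Cov}(X_i,X_j)=O_k(p_ip_j/T)$.

If $i\sim j$ and $E[X_iX_j]>0$, then $M_i$ and $M_j$ share an edge. Consider an ordered pair of copies of $H$ with $s\ge1$ common edges. Classifying the corresponding pairs of matchings by their number $r$ of common edges, we see that they contribute at most

$$(1+o(1))\sum_{r=1}^s\binom sr\left(\frac{d^2}T\right)^{2k-r}=(1+o(1))\,q^{2k-s}$$

to $\sum_{i\sim j}E[X_iX_j]$. Hence

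$$\sigma^2+3B\le(1+o(1))\Lambda_H+O_k(\mu^2/T).$$

The result follows from Theorem 4.3 and the continuity of $\varphi$. □

When $\mu_H^2/\Lambda_H=o(nd)$, the exponent is asymptotically Janson's. For example, if $d\to\infty$ and $d=o(\sqrt n)$, a random $d$-regular graph is triangle-free with probability at most

$$\exp\big(-(1-o(1))\,d^3/6\big).$$

In general $\mu_H^2/\Lambda_H$ has the order of $\Phi_H$, the least expected number of copies in $G(n,q)$ of a subgraph of $H$ with at least one edge [7, 8]. Since $\Phi_H\le nd$, the additional term costs at most a constant factor. In particular the bound $\Pr\{S_H=0\}\le e^{-c_H\Phi_H}$ of [7] holds for regular graphs throughout the range of the corollary.

## 5. CONCLUSION

Exponential lower tail bounds from first and second moments are not confined to independent variables or to increasing events. They follow from condition (2.1), which can be checked by conditioning, coupling or switching.

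Two questions on constants remain open. We have not shown that (2.13) holds with the constant 2 when some neighbours are negatively correlated. Nor do we know whether $3B$ can be replaced by $B$ in (1.2). The ten-event example of Section 3 shows that such extensions cannot be taken for granted.

## REFERENCES

[1] A.D. BARBOUR, L. HOLST AND S. JANSON, *Poisson Approximation*, Oxford University Press, 1992.

[2] B. BOLLOBÁS, A probabilistic proof of an asymptotic formula for the number of labelled regular graphs, *European J. Combin.*, **1** (1980), 311–316.

[3] N. COOK, L. GOLDSTEIN AND T. JOHNSON, Size biased couplings and the spectral gap for random regular graphs, *Ann. Probab.*, **46** (2018), 72–125.

[4] P. ERDŐS AND J. SPENCER, Lopsided Lovász local lemma and Latin transversals, *Discrete Appl. Math.*, **30** (1991), 151–154.

[5] S. JANSON, Poisson approximation for large deviations, *Random Structures Algorithms*, **1** (1990), 221–229.

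[6] S. JANSON, New versions of Suen's correlation inequality, *Random Structures Algorithms*, **13** (1998), 467–483.

[7] S. JANSON, T. ŁUCZAK AND A. RUCIŃSKI, An exponential bound for the probability of nonexistence of a specified subgraph in a random graph, in *Random Graphs '87*, Wiley, 1990, 73–87.

[8] S. JANSON AND L. WARNKE, The lower tail: Poisson approximation revisited, *Random Structures Algorithms*, **48** (2016), 219–246.

[9] J.H. KIM, B. SUDAKOV AND V. VU, Small subgraphs of random regular graphs, *Discrete Math.*, **307** (2007), 1961–1967.

[10] L. LU AND L.A. SZÉKELY, A new asymptotic enumeration technique: the Lovász local lemma, arXiv:0905.3983.

[11] A. MAURER, A bound on the deviation probability for sums of non-negative random variables, *J. Inequal. Pure Appl. Math.*, **4**(1) (2003), Article 15.

[12] B.D. McKAY, Subgraphs of random graphs with specified degrees, *Congr. Numer.*, **33** (1981), 213–223.

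[13] I. PINELIS, Optimal binomial, Poisson, and normal left-tail domination for sums of nonnegative random variables, *Electron. J. Probab.*, **21** (2016); arXiv:1503.06482.

[14] O. RIORDAN AND L. WARNKE, The Janson inequalities for general up-sets, *Random Structures Algorithms*, **46** (2015), 391–395.

[15] W.C.S. SUEN, A correlation inequality and a Poisson limit theorem for nonoverlapping balanced subgraphs of a random graph, *Random Structures Algorithms*, **1** (1990), 231–242.

[16] M. TALAGRAND, Concentration of measure and isoperimetric inequalities in product spaces, *Publ. Math. IHÉS*, **81** (1995), 73–205.
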